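# Denoising without mixing: a model-free analysis of oversmoothing in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On stochastic block models, oversmoothing in Graph Neural Networks (GNNs) is explained by a tradeoff: each graph convolution removes noise, but it also mixes the classes. We ask whether this tradeoff is necessary, and we answer without a random graph model. The graph is arbitrary, and we assume only that each node shares its label with at least a fraction $(1+\lambda)/2$ of its neighbors. We construct a GNN of constant width whose error bound pays for the mixing of one convolution while gaining the denoising of arbitrarily many. On a regular graph with $N$ nodes and feature signal-to-noise ratio $\delta$, its error is at most $r_\lambda/(N\delta^2)$. Here $r_\lambda$ is the least number of leading random-walk eigenvalues whose average is below $\lambda$. We also show that the Gaussian error formula derived for block models is attainable on every graph up to a factor $\mathrm e^2/2$, and that no classifier beats it in the worst case. For graph sequences, arbitrarily weak features suffice once $\lambda$ exceeds the edge $\rho$ of the bulk spectrum, and this threshold is sharp. On regular graphs, a robust guarantee of this kind exists if and only if $\rho<1$. Finally, above the threshold there are graphs on which our error tends to zero while every linear GNN, with any depth and any readout, is close to random guessing.

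## 1 Introduction

A Graph Neural Network (GNN) classifies the nodes of a graph by repeatedly combining the features of adjacent nodes [1]. When individual features are noisy, a good prediction must pool many of them, and on a sparse graph this takes many layers. Yet stacking graph convolutions usually lowers accuracy after a few steps. This is known as *oversmoothing* [2, 3].

Wu, Chen, Wang and Jadbabaie [4] explained the phenomenon at finite depth on the Contextual Stochastic Block Model (CSBM). They separated two effects of $n$ convolutions:

- **mixing:** the gap between the class means is multiplied by $\lambda^n$, where $\lambda<1$ measures homophily;
- **denoising:** the standard deviation $\sigma^{(n)}$ within a class falls and then saturates.

Their error estimate is $1-\Phi(z^{(n)})$, where the z-score $z^{(n)}$ is proportional to $\lambda^n/\sigma^{(n)}$. They also found that Personalized PageRank (PPR) [5] weakens both effects together.

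This analysis relies on a special feature of block models: the label vector is nearly an eigenvector of the convolution. On a general graph, a homophilous label vector can be spread over the spectrum, so a filter that removes the noise also removes part of the signal. Two questions follow.

> *Can a deep GNN keep denoising without accumulating mixing, when nothing is known about the labels except homophily?*
>
> *Which property of the graph decides how much can be gained from depth?*

Our starting point is that a homophilous labeling is *determined* by its low frequencies, even if they carry little of its energy. The missing frequencies can be restored by a convex program over the cube $[-1,1]^N$. Projected gradient descent on this program is a GNN with an initial residual connection and a clipping activation.

**The paper makes the following contributions.**

- We prove an error bound for every graph and every labeling that is non-increasing in depth (Theorem 1). One spectral quantity, $r_\lambda$, bounds both the feature strength and the number of labeled nodes that are needed (Corollary 1 and Proposition 1).
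- We show that the z-score formula of [4] is attainable on every graph, up to a factor $\mathrm e^2/2<3.7$, and is minimax optimal (Theorems 2 and 3).
- We find the sharp homophily threshold for classification from arbitrarily weak features (Theorem 4). We also characterize the sequences of regular graphs on which the tradeoff can be removed robustly (Corollary 2).
- We prove that nonlinearity between the convolutions is necessary (Theorem 6).

## 2 Additional Related Work

**Depth on random graph models.** Keriven [6] showed that a finite amount of smoothing helps on latent space graphs. Wang, Baranwal and Fountoulakis [7] showed that removing the top eigenvector prevents oversmoothing on dense CSBMs; see also [8]. Duranthon and Zdeborová [9] computed the accuracy of deep linear GNNs by the replica method. Baranwal [10] related the value of depth on sparse CSBMs to the Kesten–Stigum threshold. All of these results use a generative model for the edges. Ours hold for deterministic graphs and worst-case labelings.

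**Inference on arbitrary graphs.** Classical guarantees for min-cut learning [11] and graph trend filtering [12] grow with the number of edges between classes. In our setting these can be a constant fraction of all edges. Recovery results in structured prediction [13, 14] assume an independent noisy observation on each edge, whereas we have no edge observations. On the hypercube, homophilous labelings are the Boolean functions of low sensitivity, whose self-correction was studied in [15].

**Origins of the techniques.** Subspace enumeration [16] uses the fact that a sparse cut is *close* to the top eigenspace. At fixed homophily this leaves a constant error, which our method removes. Feeding observations back only through low frequencies resembles nudging in data assimilation [17]. Deriving GNN layers from optimization is standard [18], and sharpening between propagation steps was found empirically to help at large depth [19]. The constant $\mathrm e^2/2$ comes from a comparison argument of Pinelis [20]. Proposition 1 uses resampling in the manner of Gross's golfing scheme [21].

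## 3 Problem Setting and Main Results

We keep the feature model of [4] and drop the model for the graph. All proofs are in the Appendix.

### 3.1 Notations

Let $\mathcal G$ be a simple undirected graph on $N$ nodes, none of them isolated, with adjacency matrix $A$ and degree matrix $D=\operatorname{diag}(d_i)$. The graph convolution is $P=D^{-1}A$. Put

$$\pi_i=\frac{d_i}{\sum_jd_j},\qquad \langle u,v\rangle=\sum_i\pi_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle .$$

We write $|u|$ for the Euclidean norm. The operator $P$ is self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues $1=t_1\ge\dots\ge t_N\ge-1$. Its *spectral measure* is the probability measure $\nu$ defined by

$$\int f\,d\nu=\sum_i\pi_i\,f(P)_{ii}.$$

For $f\ge0$ we have $\int f\,d\nu\le\pi_{\max}\sum_jf(t_j)$. On a regular graph, $\nu$ is the empirical distribution of the eigenvalues. Finally, $x_+=\max\{x,0\}$, and $\bar\Phi=1-\Phi$ is the standard Gaussian tail.

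### 3.2 Theoretical Analysis Framework

**Labels and features.** The labeling $y\in\{\pm1\}^N$ is arbitrary. The features $X_i$ are independent, with law $\mathcal N(\mu_1,\sigma^2)$ if $y_i=-1$ and $\mathcal N(\mu_2,\sigma^2)$ if $y_i=1$, where $\mu_1<\mu_2$. An affine input layer turns them into

$$Z=\frac{2X-(\mu_1+\mu_2)\mathbf 1}{\mu_2-\mu_1}=y+\frac{\xi}{\delta},\qquad \xi\sim\mathcal N(0,I),\qquad \delta=\frac{\mu_2-\mu_1}{2\sigma}.$$

The error of a prediction $\hat y$ is $\operatorname{err}=\sum_i\pi_i\mathbf 1\{\hat y_i\ne y_i\}$. On a regular graph this is the fraction of misclassified nodes. For a real vector $h$, $\operatorname{err}(h)$ is the error of $\operatorname{sign}(h)$. In the lower bounds, a *classifier* is any function of the graph, the features and the model parameters.

**Homophily.** The *margin* of node $i$ is $m_i=y_i(Py)_i$. For $\lambda\in(0,1]$, we call $y$ *$\lambda$-homophilous* if $m_i\ge\lambda$ for all $i$. In the CSBM of [4], with edge probabilities $p$ and $q$, all margins are $(p-q)/(p+q)+o(1)$ with high probability. The *homophily rank* of the graph is

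$$r_\lambda=\min\Big\{k:\ \frac{t_1+\dots+t_k}{k}<\lambda\Big\}.$$

It is well defined because $\operatorname{tr}P=0$, and it does not depend on the labels.

**The clipped GNN.** Choose $\theta\in\mathbb R$, $\gamma>0$, and a continuous filter $f$ with

$$f(t)\ge t-\theta\quad\text{on }[-1,1].\tag{1}$$

Choose a step size $\eta>0$ with $\eta\,(f(t)-t+\theta+\gamma)\le1$ on $[-1,1]$. Starting from $h^{(0)}=0$, the network computes

$$h^{(k+1)}=\operatorname{clip}\Big(h^{(k)}+\eta\big[Ph^{(k)}-(\theta+\gamma)h^{(k)}+f(P)(Z-h^{(k)})\big]\Big),\tag{2}$$

where clip truncates each entry to $[-1,1]$. Clipping can be written with two ReLUs. So if $f$ is a polynomial of degree $n\ge 1$, Horner's rule makes $T$ steps of (2) a GNN of constant width with $nT$ rounds of message passing.

Our main filters are Bernstein polynomials of a hinge. Let $S_n$ be a sum of $n$ independent signs of mean $t$, and set

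$$b_n(t)=\mathbb E\,(S_n/n-\theta)_+,\qquad b_\infty(t)=(t-\theta)_+.$$

### 3.3 Main Results

The analysis rests on a deterministic inequality. Put $B=f(P)-P+(\theta+\gamma)I$. By (1), $B\succeq\gamma I$.

**Lemma 1.** *For every input $Z\in\mathbb R^N$, the iteration (2) has a limit $h^{(\infty)}$, and $\|h^{(T)}-h^{(\infty)}\|\le(1-\eta\gamma)^T$. For every labeling $y$, the vector $v=h^{(\infty)}-y$ satisfies*

$$\langle v,Bv\rangle\le\sum_i\pi_i(\theta+\gamma-m_i)|v_i|+\langle v,f(P)(Z-y)\rangle .$$

On the right side, the labels pass through a single convolution, in the margins. The deep filter acts only on the noise $Z-y$.

**Theorem 1.** *Let $-1\le\theta<\lambda\le1$, and run (2) with $\gamma=\lambda-\theta$, $f=2b_n$ and $\eta=1/6$. For every graph, every labeling and all $1\le n,T\le\infty$,*

$$\sqrt{\mathbb E\operatorname{err}(h^{(T)})}\ \le\ \underbrace{\frac{\|(\lambda-m)_+\|}{\gamma}}_{\text{mixing}}+\underbrace{\frac1\delta\Big(\frac1\gamma\int b_n\,d\nu\Big)^{1/2}}_{\text{noise}}+\Big(1-\frac\gamma6\Big)^T .$$

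*The right side is non-increasing in $n$ and in $T$.*

The weights do not depend on the graph. The mixing term does not depend on depth, and it vanishes for $\lambda$-homophilous labelings. The proof only needs the noise to be centered and uncorrelated, with the stated variance. A suitable choice of $\theta$ gives the following.

**Corollary 1.** *For every graph and all $\lambda\in(0,1]$ and $\delta>0$, there is a clipped GNN of finite depth such that, for all $\lambda$-homophilous labelings,*

$$\mathbb E\operatorname{err}\le\frac{\pi_{\max}\,r_\lambda}{\delta^2}.$$

On a regular graph the bound is $r_\lambda/(N\delta^2)$. This equals the mean squared error of least squares for a signal in a known subspace of dimension $r_\lambda$, although the labelings need not lie near any such subspace.

For Gaussian noise the error is exponentially small. Let $\varphi$ be a continuous convex function on $[-1,1]$ with a positive value and a positive subgradient at $\lambda$. Define its z-score by

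$$z_\varphi=\frac{\varphi(\lambda)(\mu_2-\mu_1)}{2\sigma_\varphi},\qquad \sigma_\varphi^2=\max_i\operatorname{Var}\big((\varphi(P)X)_i\big).$$

This is the smallest node-wise z-score that $\varphi(P)X$ would have if $y$ were an exact eigenvector with eigenvalue $\lambda$.

**Theorem 2.** *For every graph, every $\delta>0$ and every such $\varphi$, there is a clipped GNN with $f$ proportional to $\varphi$ such that, for all $\lambda$-homophilous labelings,*

$$\mathbb E\operatorname{err}(h^{(\infty)})\le\frac{\mathrm e^2}{2}\,\bar\Phi(z_\varphi).$$

Taking $\varphi(t)=t^n$ with $n$ even gives the z-score of $n$ convolutions in [4]. Taking $\varphi(t)=\alpha/(1-(1-\alpha)t)$ gives that of PPR. With $\varphi=b_n$, the decaying factor $\lambda^n$ is replaced by $b_n(\lambda)\ge\lambda-\theta$ at every depth. Since $\pi_i\ge N^{-2}$, all nodes are classified correctly with high probability once $z_\varphi\ge3\sqrt{\log N}$.

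**Why does mixing stop accumulating?** Suppose $h=y$ and $\theta+\gamma\le\lambda$. At every node, the term $Ph-(\theta+\gamma)h$ is then zero or points out of the interval $[-1,1]$, and clipping discards it. Hence every homophilous labeling is a fixed point of the noiseless iteration, whatever its spectral content. Condition (1) makes this fixed point globally attracting. It requires feedback from the noisy input only at eigenvalues above $\theta$.

The same mechanism works when a few labels are observed in place of the features.

**Proposition 1.** *For every graph and $\lambda\in(0,1]$, there is a distribution on the nodes with the following property. For $\varepsilon\in(0,1)$, the labels of $2r_\lambda\lceil\log_2(1/\varepsilon)\rceil$ independently sampled nodes suffice to recover any $\lambda$-homophilous labeling with $\mathbb E\operatorname{err}\le\varepsilon$, using $\lceil\log_2(1/\varepsilon)\rceil$ runs of (2). In particular, $O(r_\lambda\log N)$ labels give exact recovery with probability at least $1-1/N$.*

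The number of edges between the classes does not enter this bound. We next show that the quantities in these results are the right ones.

**Theorem 3.** *Fix $\lambda\in(0,1)$ and $z,\varepsilon>0$. There are a connected vertex-transitive graph, a filter $\varphi(t)=(t-\theta)_+$ with $\theta<\lambda$, and $\delta>0$, with $z_\varphi\ge z$ and $N\delta^2/r_\lambda\ge z^2$, such that:*

*(a) every classifier has $\mathbb E\operatorname{err}\ge\bar\Phi(z)-\varepsilon$ on some $\lambda$-homophilous labeling;*

*(b) every algorithm that queries at most $r_\lambda/2$ labels and sees no features has $\mathbb E\operatorname{err}\ge\frac14-\varepsilon$ on some $\lambda$-homophilous labeling.*

Thus, over all $\lambda$-homophilous instances that admit a z-score of at least $z$, the minimax error lies between $\bar\Phi(z)$ and $3.7\,\bar\Phi(z)$.

## 4 The effects of graph topology and nonlinearity on oversmoothing

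Consider a sequence of graphs with spectral measures $\nu_N$. Its *bulk edge* is

$$\rho=\inf\{t:\ \nu_N((t,1])\to0\}.$$

It lies in $[0,1]$, because each $\nu_N$ has mean zero. It ignores outlying eigenvalues of vanishing mass, such as those created by large communities.

**Theorem 4.** *(a) Let $\Delta=\lambda-\rho>0$ and $\delta,\varepsilon\in(0,1]$. Run the network of Theorem 1 with*

$$\theta=\lambda-\frac\Delta3,\qquad n=\Big\lceil\frac{18}{\Delta^2}\log\frac{12}{\Delta\varepsilon\delta^2}\Big\rceil,\qquad T=\Big\lceil\frac9\Delta\log\frac4\varepsilon\Big\rceil .$$

*Then $\mathbb E\operatorname{err}\le\varepsilon+o(1)$, uniformly over $\lambda$-homophilous labelings.*

*(b) Let $0<\lambda<\rho_0\le1$. There are a constant $C$ and a sequence of regular graphs of fixed degree with bulk edge at most $\rho_0$ such that, for every $\delta>0$, every classifier has $\mathbb E\operatorname{err}\ge\bar\Phi(C\delta)$ on some $\lambda$-homophilous labeling.*

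Above the threshold, a depth independent of $N$ and logarithmic in $1/\delta$ suffices. Below it, the worst-case error tends to $1/2$ as the features weaken.

The lower bounds so far use graphs of our choosing. The next one holds on *each* regular graph. Let $\operatorname{viol}_\lambda(y)$ be the fraction of nodes with $m_i<\lambda$.

**Theorem 5.** *Let $\mathcal G$ be regular, let $\lambda,\varepsilon\in(0,1)$, and put $k=r_{1-\varepsilon}-1$ and $\ell=1$. For every classifier there is a labeling $y$ with*

$$\mathbb E\operatorname{err}\ \ge\ \frac{1-\lambda}{80\sqrt\varepsilon}\operatorname{viol}_\lambda(y)+\frac{k}{14N\ell}-5\Big(\frac{\delta^2}{\ell}\Big)^{1/3}.$$

*If $\mathcal G$ is vertex-transitive, the same holds with $\ell=k/N$.*

On a vertex-transitive graph, the last two terms equal $\frac1{14}-5(N\delta^2/k)^{1/3}$. So the ratio of $N\delta^2$ to a homophily rank governs the lower bound as well as the upper bound.

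Say that a graph sequence *admits denoising without mixing* if there are $\lambda\in(0,1)$ and $C<\infty$ with the following property. For every fixed $\delta>0$, some classifiers achieve

$$\mathbb E\operatorname{err}\le C\operatorname{viol}_\lambda(y)+o(1)\quad\text{uniformly in }y.$$

The point is that $C$ does not depend on $\delta$, so removing more noise costs no additional mixing.

**Corollary 2.** *A sequence of regular graphs admits denoising without mixing if and only if $\rho<1$. In that case the clipped GNN achieves it.*

We turn to the role of the activation. Call a classifier a *linear GNN with arbitrary readout* if

$$\hat y_i=\Psi\big(X_i,(PX)_i,(P^2X)_i,\dots\big)$$

for a measurable $\Psi$ shared by all nodes. We allow $\Psi$ to be tuned to the graph and to the true labeling. This class contains repeated convolution of any depth, PPNP, APPNP and every other spectral filter, as well as any node-wise network applied to their outputs.

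**Theorem 6.** *For all $\varepsilon,\lambda_0\in(0,1)$ there are $\lambda>\lambda_0$, $\delta>0$ and a sequence of regular graphs of fixed degree with $\rho<\lambda$, each carrying a $\lambda$-homophilous labeling on which every linear GNN with arbitrary readout has*

$$\mathbb E\operatorname{err}\ge\tfrac12-\varepsilon .$$

By Theorem 4(a), a clipped GNN of bounded depth has arbitrarily small error on the same instances.

## 5 Examples

### 5.1 Locally tree-like graphs and grids

**Proposition 2.** *Suppose the minimum degree is at least $d\ge2$ and the girth tends to infinity. Then $\nu_N\{|t|>t_0\}\to0$ for every $t_0>2\sqrt{d-1}/d$. In particular, $\rho\le2\sqrt{d-1}/d$.*

No upper bound on the degrees is needed. For example, suppose such graphs have minimum degree $20$ and every node agrees with at least $72\%$ of its neighbors. Then features of any fixed strength give vanishing error.

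Two-dimensional tori behave in the opposite way. Their eigenvalues are $(\cos a+\cos b)/2$ with equidistributed angles $a,b$, so $\rho=1$. By Corollary 2, no architecture achieves denoising without mixing on them.

### 5.2 Block models with adversarial edges

**Proposition 3.** *Consider the balanced two-class CSBM with $p,q=\omega(\log N/N)$, fixed $\lambda_*=(p-q)/(p+q)>0$, and $\bar d=N(p+q)/2$. An adversary who sees the graph and the labels, but not the features, adds or deletes at most $\lambda_*\bar d/4$ edges at each node. With probability $1-o(1)$ over the graph, Corollary 1 with $\lambda=\lambda_*/2$ gives*

$$\mathbb E\operatorname{err}\le\frac{42}{\lambda_*N\delta^2}.$$

Thus $\delta\gg N^{-1/2}$ suffices even after a constant fraction of every neighborhood has been rewired.

## 6 Discussion

The competition between mixing and denoising has two different sources. On graphs with $\rho<\lambda$ it comes from linear propagation, and a clipping activation with a filtered residual connection removes it. On regular graphs with $\rho=1$, such as grids, it belongs to the statistical problem itself. Wu et al. [4] traced early oversmoothing to the rapid growth of neighborhoods. For nonlinear networks, the spectral form of this growth is what makes depth safe.

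The analysis has limits. Errors on irregular graphs are weighted by degree. The weights are constructed from the model parameters, and we do not study training or report experiments. The threshold $\lambda=\rho$ is sharp over all graph sequences with a given bound on the bulk edge, but a particular sequence may be easier. In particular, we do not know whether $2\sqrt{d-1}/d$ is the exact threshold for $d$-regular graphs of large girth.

## References

[1] T. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.

[2] Q. Li, Z. Han and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.

[3] K. Oono and T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[4] X. Wu, Z. Chen, W. Wang and A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. arXiv:2212.10701.

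[5] J. Klicpera, A. Bojchevski and S. Günnemann. Predict then propagate: graph neural networks meet personalized PageRank. ICLR, 2019.

[6] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. arXiv:2205.12156.

[7] R. Wang, A. Baranwal and K. Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987.

[8] Q. Chen, W. Li, M. Qin and J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.

[9] O. Duranthon and L. Zdeborová. Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

[10] A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[11] A. Blum and S. Chawla. Learning from labeled and unlabeled data using graph mincuts. ICML, 2001.

[12] Y.-X. Wang, J. Sharpnack, A. Smola and R. Tibshirani. Trend filtering on graphs. JMLR, 2016.

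[13] A. Globerson, T. Roughgarden, D. Sontag and C. Yildirim. How hard is inference for structured prediction? ICML, 2015.

[14] K. Bello and J. Honorio. Exact inference in structured prediction. arXiv:1906.00451.

[15] P. Gopalan, N. Nisan, R. Servedio, K. Talwar and A. Wigderson. Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. ITCS, 2016.

[16] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for Unique Games and related problems. FOCS, 2010.

[17] A. Azouani, E. Olson and E. Titi. Continuous data assimilation using general interpolant observables. J. Nonlinear Sci., 2014.

[18] Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. ICML, 2021.

[19] P. J. Bentdal, N. Blaser and X.-C. Tai. Propagate, then sharpen: post-hoc refinement of frozen node classifiers. arXiv:2609.35080.

[20] I. Pinelis. Optimal tail comparison based on comparison of moments. In *High Dimensional Probability*, 1998.

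[21] D. Gross. Recovering low-rank matrices from few coefficients in any basis. IEEE Trans. Inform. Theory, 2011.

[22] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Univ. Halle, 1963.

[23] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[24] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. Ann. Probab., 2016.

## Appendix

Throughout, $\zeta=Z-y$. A misclassified node has $|h_i-y_i|\ge1$, so

$$\operatorname{err}(h)\le\|h-y\|^2.\tag{3}$$

### A Proof of Lemma 1

Write $F=f(P)$. The update is $h\mapsto\operatorname{clip}(h-\eta(Bh-FZ))$. Clipping is the metric projection onto the cube for $\|\cdot\|$, so it is non-expansive. The spectrum of $I-\eta B$ lies in $[0,1-\eta\gamma]$. Hence the update is a contraction of the cube with this factor. The first claim follows because $\|h^{(0)}-h^{(\infty)}\|\le1$.

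The fixed point is the projection of $h^{(\infty)}-\eta(Bh^{(\infty)}-FZ)$, and $y$ lies in the cube. Therefore $\langle Bh^{(\infty)}-FZ,v\rangle\le0$, and

$$\langle v,Bv\rangle\le\langle v,FZ-By\rangle=\langle v,F\zeta\rangle+\langle v,Py-(\theta+\gamma)y\rangle .$$

Since $y$ is a vertex of the cube, $v_i=-y_i|v_i|$. So the last term equals $\sum_i\pi_i(\theta+\gamma-m_i)|v_i|$. ∎

### B Proofs of Theorem 1 and Corollary 1

**The filters.** The function $b_n$ is a polynomial of degree at most $n$ with values in $[0,2]$ on $[-1,1]$. We have $\mathbb E[S_n/n\mid S_{n+1}]=S_{n+1}/(n+1)$. Jensen's inequality and $\operatorname{Var}(S_n/n)\le1/n$ therefore give

$$b_\infty\le b_{n+1}\le b_n\le b_\infty+n^{-1/2}.\tag{4}$$

This proves (1) for $f=2b_n$, and also the monotonicity claim. The step size is allowed because $2b_n(t)-t+\lambda\le6$.

**The error.** Put $Q=b_n(P)\succeq0$ and $a=\|(\lambda-m)_+\|$. By (4),

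$$B=Q+(Q-P+\theta I)+\gamma I\succeq Q+\gamma I.$$

Lemma 1 and Cauchy–Schwarz yield

$$\gamma\|v\|^2+\langle v,Qv\rangle\le a\|v\|+2\langle v,Q\zeta\rangle\le a\|v\|+\langle v,Qv\rangle+\langle\zeta,Q\zeta\rangle .$$

Solving this quadratic inequality gives, for every input $Z$,

$$\|h^{(\infty)}-y\|\le\frac a\gamma+\sqrt{\frac{\langle\zeta,Q\zeta\rangle}{\gamma}}.\tag{5}$$

Moreover, $\mathbb E\langle\zeta,Q\zeta\rangle=\delta^{-2}\sum_i\pi_iQ_{ii}=\delta^{-2}\int b_n\,d\nu$. Theorem 1 follows from (3), (5), the convergence rate in Lemma 1 and Minkowski's inequality.

**The corollary.** Let $r=r_\lambda$ and $\theta=t_r$. Then $\theta<\lambda$, and

$$\sum_j(t_j-\theta)_+=\sum_{j\le r}(t_j-\theta)<r(\lambda-\theta)=r\gamma.\tag{6}$$

For $n=T=\infty$, the square of the bound in Theorem 1 is thus strictly less than $\pi_{\max}r/\delta^2$. By (4), the same holds for large finite $n$ and $T$. ∎

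### C Proof of Theorem 2

Let $c>0$ be a subgradient of $\varphi$ at $\lambda$. Set $f=\varphi/c$ and $\theta=\lambda-\varphi(\lambda)/c$. Convexity gives (1).

Write $z=z_\varphi$ and $s=(\lambda-\theta)/z$. By the definition of $z_\varphi$, each $g_i=-y_i(f(P)\zeta)_i$ is a centered Gaussian of variance at most $s^2$. For any $\gamma>0$, Lemma 1 and $m_i\ge\lambda$ give

$$\gamma\|v\|^2\le\sum_i\pi_i(\gamma-sz+g_i)_+|v_i|.$$

Apply Cauchy–Schwarz and take expectations. The mean of a convex function of a centered Gaussian is non-decreasing in its variance. So, with $G\sim\mathcal N(0,1)$ and $w=\gamma/s$,

$$\mathbb E\|v\|^2\le\frac{\mathbb E(G-z+w)_+^2}{w^2}=\frac1{w^2}\int_0^\infty2u\,\bar\Phi(z-w+u)\,du .$$

The function $\bar\Phi$ is log-concave. Hence $\bar\Phi(z+x)\le\bar\Phi(z)\mathrm e^{-ax}$ for all real $x$, where $a=\Phi'(z)/\bar\Phi(z)$. The right side is therefore at most $2\mathrm e^{aw}\bar\Phi(z)/(aw)^2$. Choose $\gamma=2s/a$, so that $aw=2$, and apply (3). ∎

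### D Proof of Proposition 1

Use the network of Theorem 1 with $\theta=t_{r_\lambda}$ and $n=T=\infty$. Put $Q=b_\infty(P)$, and sample node $i$ with probability $p_i=Q_{ii}/\operatorname{tr}Q$.

Given a current estimate $h$, let $u=y-h$. Draw $s=2r_\lambda$ fresh nodes $i_1,\dots,i_s$ and form the input

$$Z=h+\frac1s\sum_{j=1}^s\frac{u_{i_j}}{p_{i_j}}\,\mathbf 1_{i_j},$$

where $\mathbf 1_i$ is the indicator vector of node $i$. This uses only the sampled labels.

We have $\|Q^{1/2}\mathbf 1_i\|^2=\pi_iQ_{ii}$, so $Q^{1/2}\mathbf 1_i=0$ whenever $p_i=0$. Conditionally on $h$, the vector $Q^{1/2}\zeta$ is therefore an average of $s$ independent centered vectors, and

$$\mathbb E\langle\zeta,Q\zeta\rangle\le\frac1s\sum_{i:\,p_i>0}\frac{u_i^2\,\pi_iQ_{ii}}{p_i}\le\frac{\operatorname{tr}Q}{s}\|u\|^2.$$

By (5) and (6), the output $h'$ satisfies $\mathbb E\|h'-y\|^2\le\frac12\|h-y\|^2$. Start from $h=0$ and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times.

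For exact recovery, take $\varepsilon=N^{-3}$. A single mistake gives $\operatorname{err}\ge N^{-2}$, so Markov's inequality finishes the proof. ∎

### E Proof of Theorem 3

**The graph.** Fix a small $\varepsilon'>0$ and an integer $k>1/\lambda-1$. Let $\alpha_0=(1/\lambda-1)/k<1$. Choose $\alpha<\alpha_0$ so close to $\alpha_0$ that $\lambda'=1/(1+k\alpha)>\lambda$ satisfies

$$\alpha\lambda'<\lambda,\qquad\Big(\frac{\lambda'-\alpha\lambda'}{\lambda-\alpha\lambda'}\Big)^2<1+\varepsilon'.$$

For large $M$, let $u=\lfloor\alpha M\rfloor$. Take the Cartesian product of the complete graph $K_M$ with $k$ copies of $K_u$. It has $N=Mu^k$ nodes and degree $d=M-1+k(u-1)$, and $M/d\to\lambda'$.

**The spectrum.** The measure $\nu$ is the law of

$$\frac{M\beta_0+u(\beta_1+\dots+\beta_k)-k-1}{d},$$

where the $\beta_j$ are independent Bernoulli variables, $\beta_0$ with mean $1/M$ and the others with mean $1/u$. Put $\theta=u/d\to\alpha\lambda'$.

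Two or more of the $\beta_j$ equal one with probability $O(M^{-2})$. Outside this event, the eigenvalue exceeds $\theta$ only if $\beta_0=1$. Hence, for large $M$,

$$V:=\frac{\int\varphi^2d\nu}{\varphi(\lambda)^2}\le\frac{1+\varepsilon'}M.$$

By transitivity, $z_\varphi=\delta/\sqrt V$. For $j=r_\lambda-1$, Cauchy–Schwarz gives

$$j(\lambda-\theta)\le\sum_{i\le j}(t_i-\theta)\le\Big(jN\int\varphi^2d\nu\Big)^{1/2}.$$

Thus $r_\lambda\le1+NV\le(1+2\varepsilon')u^k$ for large $M$. The choice $\delta^2=(1+2\varepsilon')z^2/M$ now gives $z_\varphi\ge z$ and $N\delta^2/r_\lambda\ge z^2$.

**The labeling.** Give each of the $u^k$ copies of $K_M$ an independent uniform sign. For every node, $d\,m_i$ equals $M-1$ plus a sum of $k(u-1)$ independent uniform signs. By Hoeffding's inequality and a union bound, the labeling is $\lambda$-homophilous with probability $1-o(1)$.

Under this prior, only the $M$ features in a clique carry information about its sign. The Bayes error is $\bar\Phi(\delta\sqrt M)=\bar\Phi(z\sqrt{1+2\varepsilon'})$. Discarding the labelings that are not $\lambda$-homophilous costs $o(1)$. This proves (a) for small $\varepsilon'$.

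For (b), $r_\lambda/2$ queries leave at least a fraction $\frac12-\varepsilon'$ of the cliques untouched. Their signs remain uniform, so the average error is at least $\frac14-\frac{\varepsilon'}2$. Again we discard a set of labelings of probability $o(1)$. ∎

### F Proofs of Proposition 2 and Theorem 4

#### F.1 Proof of Proposition 2

Consider a rooted tree with all degrees at least $d$, and a finitely supported vector $x$ on it. For a parent $i$ and a child $j$,

$$2|x_ix_j|\le\frac{x_i^2}{\sqrt{d-1}}+\sqrt{d-1}\,x_j^2.$$

After summing over edges, the coefficient of $x_i^2$ is at most $(d_i+d-2)/\sqrt{d-1}\le\rho_dd_i$, where $\rho_d=2\sqrt{d-1}/d$. So the random-walk operator of the tree has norm at most $\rho_d$.

A closed walk shorter than the girth lifts to a closed walk in the universal covering tree. For even $n$ below the girth, it follows that $\int t^nd\nu_N\le\rho_d^n$. Hence $\nu_N\{|t|>t_0\}\le(\rho_d/t_0)^n$, and we may let $n\to\infty$ with the girth. ∎

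#### F.2 An auxiliary construction

For each $k\ge3$ there are $k$-regular graphs of arbitrarily large girth [22]. We use them to link copies of a fixed graph.

**Lemma 2.** *Let $\Gamma$ be a finite simple graph, and let $L$ be a symmetric $0/1$ matrix indexed by its nodes, with diagonal ones allowed. Suppose $\deg_\Gamma(i)+k\sum_jL_{ij}=d$ for all $i$. Let $H$ run through $k$-regular graphs whose girth tends to infinity. Then*

$$A=I\otimes A_\Gamma+A_H\otimes L$$

*defines simple $d$-regular graphs with bulk edge at most $\|A_\Gamma\|_{\rm op}/d+2/\sqrt k$.*

*Proof.* The two summands are $0/1$ matrices with disjoint supports and zero diagonals, and the row sums of $A$ equal $d$. By Proposition 2, all but a vanishing fraction of the eigenvalues of $A_H$ have modulus at most $2\sqrt k$. Also $\|L\|_{\rm op}\le d/k$. So $A_H\otimes L$ is the sum of a symmetric matrix of norm at most $2d/\sqrt k$ and one of rank $o(N)$. Weyl's inequalities give the claim. ∎

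#### F.3 Proof of Theorem 4

(a) Here $\gamma=\Delta/3$ and $\theta\ge0$, so $(S_n/n-\theta)_+\le1$. For $t\le\rho+\Delta/3=\theta-\Delta/3$, Hoeffding's inequality gives $b_n(t)\le\mathrm e^{-n\Delta^2/18}$. The remaining values of $t$ have $\nu_N$-mass $o(1)$. In Theorem 1, the mixing term is zero and each of the other two terms is at most $\sqrt\varepsilon/2+o(1)$.

(b) Let $J_2$ be the $2\times2$ all-one matrix. Apply Lemma 2 with $\Gamma$ equal to two disjoint copies of $K_M$ and $L=J_2\otimes I_M$, so that $d=M-1+2k$. For large $k$ we can choose $M$ with

$$\lambda\le\frac{M-1}d\le\rho_0-\frac2{\sqrt k},$$

because consecutive values of the middle ratio differ by at most $1/(2k)$. The bulk edge is then at most $\rho_0$.

Independently in each copy of $\Gamma$, give one clique a uniform sign and the other clique the opposite sign. The external neighbors of each node cancel in pairs, so every margin equals $(M-1)/d$. The Bayes error is $\bar\Phi(\delta\sqrt{2M})$. ∎

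### G Proofs of Theorem 5 and Corollary 2

We threshold a smooth Gaussian field at a random level, as in the proof of Cheeger's inequality.

**The prior.** Let $\Sigma$ act as the identity on the eigenspaces of $P$ above $t_k$ and as zero on those below $t_k$. On the eigenspace of $t_k$, let it be the scalar that makes $\operatorname{tr}\Sigma=k$. Then $0\preceq\Sigma\preceq I$ and $\operatorname{tr}(\Sigma(I-P))\le\varepsilon k$. Since $\Sigma$ is a function of $P$, its diagonal is constant on a vertex-transitive graph. So $\Sigma_{ii}\le\ell$ in both cases.

Let $\omega\sim\mathcal N(0,I)$ and $g=\Sigma^{1/2}\omega/\sqrt\ell$. The variances of the $g_i$ are at most one, and their average is $w=k/(N\ell)$. Let $\tau$ be independent of $\omega$, with density $2\tau$ on $[0,1]$. Set $y_i=1$ if $g_i>\tau$, and $y_i=-1$ otherwise.

**Few nodes violate homophily.** Given $g$, we have $y_i\ne y_j$ with probability at most $|g_i-g_j|(|g_i|+|g_j|)$. Moreover,

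$$\frac1N\,\mathbb E\sum_{i,j}P_{ij}(g_i-g_j)^2\le2\varepsilon w,\qquad\frac1N\,\mathbb E\sum_{i,j}P_{ij}(|g_i|+|g_j|)^2\le4w.$$

Since $1-m_i=2\sum_jP_{ij}\mathbf 1\{y_i\ne y_j\}$, Markov's inequality and Cauchy–Schwarz give

$$\mathbb E\operatorname{viol}_\lambda(y)\le\frac{2\sqrt{8\varepsilon}\,w}{1-\lambda}.\tag{7}$$

**Many nodes are misclassified.** Fix $\tau$. The mutual information satisfies

$$I(\omega;Z)\le\mathbb E\operatorname{KL}\big(\mathcal N(\delta y,I)\,\|\,\mathcal N(0,I)\big)=N\delta^2/2.$$

Talagrand's inequality [23] states that any law $\mathcal Q$ on $\mathbb R^N$ can be coupled to $\mathcal N(0,I)$ with mean squared Euclidean distance at most $2\operatorname{KL}(\mathcal Q\,\|\,\mathcal N(0,I))$. Apply it to the law of $\omega$ given $Z$. We obtain a standard Gaussian $\omega'$, independent of $Z$, with $\mathbb E|\omega-\omega'|^2\le N\delta^2$.

Define $g'$ and $y'$ from $\omega'$ in the same way. Then $\mathbb E|g-g'|^2\le N\delta^2/\ell$. The prediction $\hat y_i$ is independent of $y_i'$, and $\mathbb P(y'_i=1)\le\frac12$. Hence $\mathbb P(\hat y_i\ne y_i')\ge\mathbb P(g_i>\tau)$. For any $u>0$, it follows that

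$$\mathbb P(\hat y_i\ne y_i)\ge\mathbb P(g_i>\tau)-\mathbb P(|g_i-\tau|\le u)-\mathbb P(|g_i-g_i'|>u).$$

Now average over $\tau$. Because $\operatorname{Var}g_i\le1$, the first term becomes

$$\mathbb E\min\{(g_i)_+,1\}^2\ge\bar\Phi(1)\operatorname{Var}g_i\ge\tfrac17\operatorname{Var}g_i.$$

The second term is at most $4u$. Averaging over $i$ and taking $u=(\delta^2/\ell)^{1/3}$, we get

$$\mathbb E\operatorname{err}\ge\frac w7-4u-\frac{\delta^2}{\ell u^2}=\frac w7-5\Big(\frac{\delta^2}\ell\Big)^{1/3}.$$

By (7), $\frac{1-\lambda}{80\sqrt\varepsilon}\,\mathbb E\operatorname{viol}_\lambda(y)\le w/14$. So the inequality of Theorem 5 holds on average over the prior, and therefore for some labeling.

**The corollary.** If $\rho<1$, choose $\rho<\theta<\lambda<1$. Then $\int b_\infty\,d\nu_N\to0$, and $\|(\lambda-m)_+\|^2\le4\operatorname{viol}_\lambda(y)$. By (4), Theorem 1 with any $n,T\to\infty$ gives

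$$\mathbb E\operatorname{err}\le8\gamma^{-2}\operatorname{viol}_\lambda(y)+o(1).$$

If $\rho=1$, fix any $\lambda$ and $C$, and choose $\varepsilon$ with $(1-\lambda)/(80\sqrt\varepsilon)\ge C$. Along a subsequence, at least $cN$ eigenvalues exceed $1-\varepsilon$ for some $c>0$, so $k\ge cN$. For a small fixed $\delta$, Theorem 5 with $\ell=1$ gives labelings with $\mathbb E\operatorname{err}\ge C\operatorname{viol}_\lambda(y)+c/28$. ∎

### H Proof of Theorem 6

We build a graph in which most nodes receive three weak correct signals for every strong incorrect one. The signals cancel exactly under linear propagation, although their majority is correct.

**The graph.** Choose a rational $s\in[\max\{\lambda_0,\frac12\},1)$, and put

$$w=\frac{1-s}6,\qquad\beta=\frac w8,\qquad a=1-s-\beta.$$

Choose a rational $0<\kappa\le\varepsilon\beta^2$ and an integer $k$ with $2/\sqrt k<\kappa/4$.

The graph $\Gamma$ has eight cells $R^\pm,S^\pm,W^\pm,O^\pm$ (source, strong, weak and output). The superscript is the label. The sizes satisfy

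$$|R^\pm|:|S^\pm|:|W^\pm|:|O^\pm|=\frac{4a}\beta:1:3:\frac{4\beta}\kappa.$$

The table lists the fractions of a node's $d$ neighbors in each cell. The rows for the negative cells are obtained by exchanging all signs.

| Node in | Within its copy of $\Gamma$ | In other copies |
|---|---|---|
| $R^+$ | $\beta/4$ in $S^+$, $\beta/2$ in $W^+$, $\beta/4$ in $W^-$ | $1-\beta$ in $R^+$ |
| $S^+$ | $s$ in $S^+$, $a$ in $R^+$, $\beta$ in $O^-$ | none |
| $W^+$ | $s$ in $W^+$, $2a/3$ in $R^+$, $a/3$ in $R^-$, $\beta$ in $O^+$ | none |
| $O^+$ | $s+w$ in $O^+$, $3\kappa/4$ in $W^+$, $\kappa/4$ in $S^-$ | $(1-s-w-\kappa)/2$ in each of $O^+$, $O^-$ |

Each row sums to one, and the edge counts between any two cells agree from both sides. Choose $d$ so that every entry times $d/k$ is an integer. Then choose the cell sizes even and larger than $d$. The required regular graphs inside cells and biregular graphs between cells exist. We choose them in mirror pairs, so that $\Gamma$ has an involutive automorphism $\iota$ exchanging the signs.

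For the links, let $L$ consist of two mirrored regular graphs of degree $(1-\beta)d/k$ on $R^+$ and $R^-$, together with $J_2\otimes L_O$ on $O^+\cup O^-$. Here $L_O$ is the adjacency matrix of a regular graph of degree $(1-s-w-\kappa)d/(2k)$. Lemma 2 produces $d$-regular graphs realizing the table. Applying $\iota$ in every copy is an automorphism.

**The margins.** In the cells $R,S,W,O$ the margins are, respectively,

$$1-\frac\beta2,\qquad1-2\beta,\qquad s+\frac a3+\beta,\qquad s+w+\frac\kappa2.$$

The first three are at least $s+2w$. So $y$ is $\lambda$-homophilous for $\lambda=s+w+\kappa/2>\lambda_0$.

**The bulk edge.** Let $x$ be the positive vector equal to $\beta$ on $R^\pm$, to $\frac14$ on $S^\pm\cup W^\pm$, and to $1$ on $O^\pm$. On these three sets, $A_\Gamma x/d$ equals

$$\frac\beta4,\qquad\frac s4+a\beta+\beta\le\frac{s+w}4,\qquad s+w+\frac\kappa4.$$

Thus $A_\Gamma x\le(s+w+\kappa/4)\,d\,x$ entrywise. Since $A_\Gamma$ is symmetric and nonnegative, $\|A_\Gamma\|_{\rm op}/d\le s+w+\kappa/4$. Lemma 2 gives $\rho<\lambda$.

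**Two invariant subspaces.** Consider vectors that are constant on each cell and odd under $\iota$. On one copy of $\Gamma$, record such a vector by its values on $(R^+,S^+,W^+,O^+)$.

Let $U$ consist of the vectors that equal $(b,3c,c,0)$ on every copy, for some common $b,c$. The table shows that $P$ maps this vector to

$$\big((1-\beta)b+\beta c,\ \ 3sc+ab,\ \ sc+ab/3,\ \ 0\big),$$

which lies in $U$.

For a copy $j$, let $V_j$ consist of the vectors supported on that copy and of the form $(0,-b,b,c)$. The operator $P$ maps this vector to

$$\big(0,\ \ -sb-\beta c,\ \ sb+\beta c,\ \ (s+w)c+\kappa b\big)$$

on copy $j$. The image is zero on all other copies, because the values on $R^\pm$ vanish and those on $O^\pm$ cancel. So $V_j$ is invariant too.

Now $y=u+\sum_jv_j$, with $u=(1,\frac32,\frac12,0)\in U$ and $v_j=(0,-\frac12,\frac12,1)\in V_j$. For an output node $i$ in copy $j$, it follows that

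$$(P^nZ)_i=\big(P^n(v_j+\xi/\delta)\big)_i\quad\text{for all }n\ge0.$$

Since $P\mathbf 1=\mathbf 1$, these numbers determine the arguments of $\Psi$.

**The error.** Let $i$ lie in the cell $O^+$ of copy $j$. By symmetry under $\iota$, the predictions at $i$ and at $\iota(i)$ are distributed as one fixed function applied to $\mathcal N(\delta v_j,I)$ and to $\mathcal N(-\delta v_j,I)$. The two nodes have opposite labels. Their average error is therefore at least the Bayes error between these Gaussians,

$$\bar\Phi(\delta|v_j|)\ge\bar\Phi\big(\delta\sqrt{|\Gamma|}\big),$$

where $|\Gamma|$ is the number of nodes of $\Gamma$. For a small $\delta$, independent of $N$, this is at least $(1-\varepsilon)/2$. The fraction of nodes outside the output cells is at most $\kappa/\beta^2\le\varepsilon$. Hence $\mathbb E\operatorname{err}\ge(1-\varepsilon)^2/2\ge\frac12-\varepsilon$. ∎

### I Proof of Proposition 3

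Before the adversary acts, Chernoff bounds show that with high probability $d_i=(1+o(1))\bar d$ and $y_i(Ay)_i=(\lambda_*+o(1))\bar d$, uniformly in $i$. Also $\|A-\mathbb EA\|_{\rm op}=O(\sqrt{\bar d})$ with high probability [24], and $\mathbb EA+pI$ has rank two.

The adversary adds a symmetric matrix whose absolute row sums, and hence whose norm, are at most $\lambda_*\bar d/4$. Afterwards all degrees lie between $(\frac34-o(1))\bar d$ and $(\frac54+o(1))\bar d$. The new adjacency matrix is within $(\lambda_*/4+o(1))\bar d$ of a matrix of rank two. For large $N$ we obtain

$$\pi_{\max}\le\frac2N,\qquad m_i\ge\frac{3\lambda_*}5-o(1)\ge\frac{\lambda_*}2,\qquad t_3\le\frac{\lambda_*}3+o(1)\le\frac{2\lambda_*}5.$$

The average of the top $k$ eigenvalues is at most $2/k+2\lambda_*/5$. This is below $\lambda_*/2$ when $k>20/\lambda_*$. So $r_{\lambda_*/2}\le21/\lambda_*$, and Corollary 1 applies. ∎

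### J Additional Results: many classes and heterophily

Let $Y\in\{0,1\}^{N\times K}$ be the one-hot matrix of labels $y_i\in\{1,\dots,K\}$. Suppose $Z=Y+\zeta$, where the rows of $\zeta$ are independent and centered, with $\mathbb E|\zeta_i|^2\le\delta^{-2}$. An affine input layer produces such a $Z$ from independent features of finite variance whenever the class means are affinely independent.

Let $C$ be any $K\times K$ matrix with $\|C\|_{\rm op}\le1$, and define

$$m_i=(PYC)_{i,y_i}-\max_{c\ne y_i}(PYC)_{i,c}.$$

The choice $C=I$ describes homophily. Other choices describe heterophilous patterns in which the neighboring labels identify the class of a node.

**Proposition 4.** *Let $\gamma=\lambda-\theta>0$, and let $b(t)\ge(|t|-\theta)_+$ on $[-1,1]$. Put $\mathcal BH=2b(P)H-PHC+\lambda H$ and $\eta=\gamma/\|\mathcal B\|_{\rm op}^2$. Iterate*

$$H\mapsto\operatorname{proj}\big(H-\eta(\mathcal BH-2b(P)Z)\big),$$

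*where each row is projected onto the probability simplex. The iteration converges geometrically. For every graph and labeling, the row-wise argmax of the limit satisfies*

$$\sqrt{\tfrac12\,\mathbb E\operatorname{err}}\le\frac{\|(\lambda-m)_+\|}\gamma+\frac1\delta\Big(\frac1\gamma\int b\,d\nu\Big)^{1/2}.$$

*Proof.* Use the inner product $\langle H,H'\rangle=\sum_i\pi_i\,H_i\cdot H_i'$, which also defines $\|\mathcal B\|_{\rm op}$. Expanding in eigenvectors of $P$ gives $\langle H,PHC\rangle\le\langle H,(b(P)+\theta I)H\rangle$. Hence

$$\langle H,\mathcal BH\rangle\ge\langle H,b(P)H\rangle+\gamma\|H\|^2.$$

It follows that $\|I-\eta\mathcal B\|_{\rm op}^2\le1-\gamma^2/\|\mathcal B\|_{\rm op}^2$, so the iteration is a contraction.

Let $V$ be its limit minus $Y$. As in Lemma 1,

$$\langle V,\mathcal BV\rangle\le2\langle V,b(P)\zeta\rangle+\langle V,PYC-\lambda Y\rangle.$$

Row $V_i$ moves a nonnegative mass of at most $|V_i|$ from the true class to the others. So the last term is at most $\sum_i\pi_i(\lambda-m_i)_+|V_i|$. The derivation of (5) now applies with $Q=b(P)$, and $\mathbb E\langle\zeta,Q\zeta\rangle\le\delta^{-2}\int b\,d\nu$.

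Finally, a misclassified node has $V_{i,c}-V_{i,y_i}\ge1$ for some $c\ne y_i$. Thus $|V_i|^2\ge\frac12$, and $\operatorname{err}\le2\|V\|^2$. ∎
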